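\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\xr}{x_{\mathrm{ref}}}
\newcommand{\dxr}{\dot x_{\mathrm{ref}}}
\newcommand{\inj}{\mathrm{inj}_g}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition-proposition}[theorem]{Definition-Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Riemannian funnel control with relative degree one:\\ a proof by the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
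\maketitle

\begin{abstract}
A short proof is given of the funnel control theorem of Kirchhoff and Berger for control-affine systems with relative degree one on a Riemannian manifold. The funnel is assumed to be narrower than the injectivity radius at the reference, and the input gain to be sign-definite on the closed funnel; the sign may be unknown. The differential calculus of the distance function is replaced by the triangle inequality, applied at a single instant. One argument covers known and unknown control directions and, under uniform bounds on the data, gives a time-invariant distance to the funnel boundary.
\end{abstract}

\section{Introduction}

This note concerns the control system
\begin{align}\label{eq:system}
\dot x = f(x)+B(x)u
\end{align}
on a Riemannian manifold $(M,g)$, where $f$ is a vector field and $B:E\to\mathcal{T}M$ is an isomorphism of vector bundles over $M$. The state is to remain at distance less than $\psi(t)$ from a reference $\xr(t)$ for all time, under a feedback which has no access to $f$ or $B$.

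In Euclidean space, this is the task of the funnel controller, cf.~\cite{IRS02,BIR25}. An unknown control direction is dealt with by passing the gain through a continuous surjection, cf.~\cite{BIR21}. Kirchhoff and Berger~\cite{KB26} carried the controller over to Riemannian manifolds, for funnels within the injectivity radius and sign-definite input gain. Their main result is~\cite[Theorem~5.5]{KB26}, which they reach by way of the normal form $B=\mathrm{id}$ and the case of known sign. They differentiate the squared distance by means of the Gauss lemma, apply the chain rule in both of its arguments, and exploit the resulting differential inequality on a band of gain values.

We prove the theorem without differentiating the distance function. The state is compared with a point that runs down the geodesic to the reference. The distance of this point from the reference is known exactly, and the triangle inequality gives a one-sided estimate for the error. This estimate is needed only at the last instant at which the gain takes one suitably chosen value. The whole proof consists of Lemmas~\ref{lem:triangle} and~\ref{lem:tube} and the proof of Theorem~\ref{thm:main}. It treats the three cases of~\cite{KB26} at once. It needs neither the compactness assumption made there nor the condition on the metric boundary of $M$.

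The ingredients have precedents. Lemma~\ref{lem:triangle} is the elementary half of the first variation formula of metric geometry, cf.~\cite[Section~4.5]{BBI01}. A comparison point on the connecting geodesic also occurs in Kirchhoff's treatment of the normal form with star-shaped funnels~\cite[Theorems~2.8 and~3.3]{K26}. There it is combined with the derivative of the squared error, an integral estimate and, on manifolds, a Hessian bound; here it is the only estimate. Last crossing times are standard in Euclidean funnel control, cf.~\cite[Corollary~1]{LKDBW25}, and Berger~\cite[Theorem~3.1]{B25} places the crossing level at a large value of the surjection, as we do. Both of these proofs differentiate a squared norm and integrate over a time interval.

Throughout, $(M,g)$ is smooth, connected, finite-dimensional and without boundary, but need not be complete. The maps $f$ and $B$ are continuous, and $\xr$, $\psi$ and integral curves are of class $\mathcal{C}^1$. Sign-definiteness is required up to the funnel boundary, which is how it is used in~\cite{KB26}. Example~\ref{ex:closed} shows that the theorem is false otherwise.

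\section{Reminder on geodesics and distance}

We write $\norm{\cdot}$ for the fibrewise norm and $d_g$ for the distance induced by $g$. From Riemannian geometry we take only the textbook description of small balls, which is already needed to define the controller.

\begin{definition-proposition}[{cf.~\cite[Chapters~5 and~6]{Lee18}}]\label{dp:balls}
The exponential map is smooth on its domain, which is open in $\mathcal{T}M$. The \textit{injectivity radius} $\inj(p)$ is the supremum of all $r>0$ for which $\exp_p$ is defined on the open ball of radius $r$ in $\mathcal{T}_pM$ and is a diffeomorphism onto its image. For $r<\inj(p)$,
\begin{align*}
\exp_p:\set{Y\in\mathcal{T}_pM \,\big\vert\, \norm{Y}\leq r}\to\set{q\in M\,\big\vert\, d_g(q,p)\leq r}
\end{align*}
is a bijection with $d_g(\exp_pY,p)=\norm{Y}$.
\end{definition-proposition}

Let $q=\exp_pY$ with $\norm{Y}<\inj(p)$. The geodesic $c(s):=\exp_p((1-s)Y)$ leads from $q$ to $p$ with constant speed $\norm{Y}$. As in~\cite{KB26}, its initial velocity $\dot c(0)$ is denoted by $\exp_q^{-1}(p)$. Thus,
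\begin{align}\label{eq:geodesic}
\norm{\dot c(0)}=d_g(q,p),\qquad d_g(c(s),p)=(1-s)\,d_g(q,p)\quad\text{for } s\in[0,1].
\end{align}

The following lemma bounds the upper right Dini derivative
\begin{align*}
D^+e(t):=\limsup_{h\searrow0}\frac{e(t+h)-e(t)}{h}
\end{align*}
of the distance $e$ between two moving points.

\begin{lemma}\label{lem:triangle}
Let $x$ and $y$ be $\mathcal{C}^1$-curves in $M$ defined near $t$, and put $e:=d_g(x(\cdot),y(\cdot))$. Suppose that $e(t)<\inj(y(t))$, and let $v:=\exp_{x(t)}^{-1}(y(t))$. Then
\begin{align}\label{eq:lambda}
\forall\,\lambda>0:\quad D^+e(t)\leq\norm{\dot x(t)-\lambda v}-\lambda\norm{v}+\norm{\dot y(t)}
\end{align}
and, if $v\neq0$,
\begin{align}\label{eq:dini}
D^+e(t)\leq-\frac{g(v,\dot x(t))}{\norm{v}}+\norm{\dot y(t)}.
\end{align}
\end{lemma}
\begin{proof}
Any two $\mathcal{C}^1$-curves $a,b$ with $a(0)=b(0)$ satisfy
\begin{align*}
d_g(a(h),b(h))\leq h\,\Vert\dot a(0)-\dot b(0)\Vert+o(h)\qquad\text{as } h\searrow0.
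\end{align*}
Indeed, by continuity of $g$, the right-hand side is the length of the straight segment from $a(h)$ to $b(h)$ in a chart around $a(0)$. Let $c$ be the geodesic in~\eqref{eq:geodesic} from $x(t)$ to $y(t)$. The triangle inequality gives
\begin{align*}
e(t+h)&\leq d_g\big(x(t+h),c(\lambda h)\big)+d_g\big(c(\lambda h),y(t)\big)+d_g\big(y(t),y(t+h)\big)\\
&\leq h\norm{\dot x(t)-\lambda v}+(1-\lambda h)\,e(t)+h\norm{\dot y(t)}+o(h).
\end{align*}
Since $e(t)=\norm{v}$, this proves~\eqref{eq:lambda}. For~\eqref{eq:dini}, let $\lambda\to\infty$ in
\[
\norm{\dot x(t)-\lambda v}-\lambda\norm{v}=\frac{\norm{\dot x(t)}^2-2\lambda\, g(v,\dot x(t))}{\norm{\dot x(t)-\lambda v}+\lambda\norm{v}}.\qedhere
\]
\end{proof}

\section{Assumptions}

Fix $\xr\in\mathcal{C}^1([0,\infty),M)$ and $\psi\in\mathcal{C}^1([0,\infty),\mathbb{R}_{>0})$. The funnel, and the closed funnel up to time $T<\infty$, are
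\begin{align*}
\mathcal{D}&:=\set{(t,x)\in[0,\infty)\times M\,\big\vert\,d_g(x,\xr(t))<\psi(t)},\\
K_T&:=\set{(t,x)\in[0,T]\times M\,\big\vert\,d_g(x,\xr(t))\leq\psi(t)}.
\end{align*}
The first assumption ensures that the feedback direction
\begin{align*}
v(t,x):=\exp_x^{-1}(\xr(t))
\end{align*}
is defined on these sets. It is part of~\cite[Assumption~4.1]{KB26}.

\begin{assumption}\label{ass:inj}
$\psi(t)<\inj(\xr(t))$ for all $t\geq0$.
\end{assumption}

The compactness required in~\cite[Assumption~4.3]{KB26} follows from it.

\begin{lemma}\label{lem:tube}
Under Assumption~\ref{ass:inj}, each $K_T$ is compact and $v$ is continuous on $\mathcal{D}$.
\end{lemma}
\begin{proof}
The pairs $(t,Y)$ with $t\in[0,T]$, $Y\in\mathcal{T}_{\xr(t)}M$ and $\norm{Y}\leq\psi(t)$ form a closed disc bundle over $[0,T]$, which is compact. By Definition-Proposition~\ref{dp:balls}, $(t,Y)\mapsto(t,\exp_{\xr(t)}Y)$ maps it continuously and bijectively onto $K_T$. Hence $K_T$ is compact and $Y$ depends continuously on $(t,x)\in K_T$. So does $v(t,x)=-\tfrac{\mathrm{d}}{\mathrm{d}s}\big\vert_{s=1}\exp_{\xr(t)}(sY)$, and $T$ is arbitrary.
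\end{proof}

The controller turns tangent vectors into inputs through a known continuous bundle isomorphism $\digamma:\mathcal{T}M\to E$. We call $A:=B\digamma$ the \textit{input gain}.

\begin{assumption}\label{ass:sign}
There is $\sigma\in\set{\pm1}$ so that $\sigma g(X,A(x)X)>0$ for all $T\geq 0$, $(t,x)\in K_T$ and $X\in\mathcal{T}_xM\setminus\set{0}$.
\end{assumption}

In~\cite[Assumption~5.3]{KB26}, this inequality is imposed on an open neighbourhood of the region swept out by the funnel, and the proof there uses it on a set containing $K_T$. The open region itself must not be admitted as such a neighbourhood.

\begin{example}\label{ex:closed}
In the Euclidean plane, take $\xr\equiv0$, $\psi\equiv1$, $f(x)=x$ and $A(x)=(1-r^2)^2I+J$, where $r=\norm{x}$ and $J$ is the rotation by a right angle. Then $A$ is invertible everywhere and positive definite on the open unit disc. With the surjection $N(k)=k\sin k$, the closed loop~\eqref{eq:closed_loop} below satisfies
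\begin{align*}
\dot r=r\big(1-N(k)(1-r^2)^2\big)\geq r\big(1-4(1-r)\big)\geq\tfrac r2\qquad\text{for } \tfrac78\leq r<1.
\end{align*}
Integral curves starting in this annulus reach the boundary in finite time.
\end{example}

The last assumption serves only to make the distance to the funnel boundary time-invariant.

\begin{assumption}\label{ass:uniform}
There are $m,\gamma,C>0$ so that
\begin{equation}\label{eq:bounds}
\begin{gathered}
\psi(t)\geq m,\qquad \sigma g(X,A(x)X)\geq\gamma\norm{X}^2,\\
\norm{f(x)}+\norm{\dxr(t)}-\dot\psi(t)\leq C
\end{gathered}
\end{equation}
for all $(t,x)\in\mathcal{D}$ and $X\in\mathcal{T}_xM$.
\end{assumption}

It follows from the two additional hypotheses in~\cite[Theorem~5.5]{KB26}. The constant $\varepsilon$ of~\cite[Assumption~4.6]{KB26} gives $m=\varepsilon$ and $C=3/\varepsilon$, and the uniform definiteness of $B\digamma$ gives $\gamma$. The bound involving $\gamma$ is needed even if the sign is known.

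\begin{example}\label{ex:uniform}
On the real line, take $\xr(t)=t$, $\psi\equiv1$, $f=0$, $A(x)=\mathrm{e}^{-x}$ and $N(k)=k$ in~\eqref{eq:closed_loop}. Within the funnel, $\abs{\dot x(t)}\leq k(t)\,\mathrm{e}^{1-t}$. If $k$ were bounded, then $x$ would be bounded, contrary to $x(t)>t-1$.
\end{example}

\section{Funnel control by the triangle inequality}

Given a continuous function $N:[0,\infty)\to\mathbb{R}$, the controller of~\cite{KB26} is $u=N(k)\digamma(x)v(t,x)$. Applied to~\eqref{eq:system}, it gives the closed loop
\begin{equation}\label{eq:closed_loop}
\dot x=f(x)+N(k)A(x)v(t,x),\qquad k=\frac{1}{\psi(t)-d_g(x,\xr(t))}
\end{equation}
on the relatively open set $\mathcal{D}\subseteq[0,\infty)\times M$. Along an integral curve, we write $e(t):=d_g(x(t),\xr(t))$.

Under Assumption~\ref{ass:inj}, the right-hand side is continuous by Lemma~\ref{lem:tube}. We may therefore use Peano's theorem and the continuation principle, cf.~\cite[Chapter~II]{Har02}: from each point of $\mathcal{D}$ starts an integral curve $x:[t_0,\omega)\to M$ which is \textit{maximal}, i.e.\ has no extension to the right, and no maximal integral curve has its graph in a compact subset of $\mathcal{D}$.\footnote{Nothing changes on a manifold. Existence is local, and maximal curves exist by Zorn's lemma. A curve with graph in a compact subset of $\mathcal{D}$ has $\omega<\infty$ and bounded speed, so $(t,x(t))$ converges in that subset as $t\to\omega$, and Peano's theorem extends the curve.}

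\subsection{The normal form}

The mechanism is easiest to see for $A=\mathrm{id}$ and $N(k)=k$. Then $\dot x-kv=f(x)$, and~\eqref{eq:lambda} with $\lambda=k$ reads
\begin{align*}
D^+e\leq\norm{f(x)}+\norm{\dxr}-\frac{e}{\psi-e}.
\end{align*}
Where $e=\psi-\delta$ with small $\delta>0$, the last term dominates and the error cannot cross this level outwards. For general $A$, we use~\eqref{eq:dini} in place of~\eqref{eq:lambda}. For general $N$, we note that $k=1/\delta$ on the whole level, so that only one value of $N$ matters.

\subsection{The general form}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:inj} and~\ref{ass:sign} hold, and let $N\in\mathcal{C}([0,\infty),\mathbb{R})$ be such that $\sigma N$ is unbounded above. Then~\eqref{eq:closed_loop} is forward complete on $\mathcal{D}$: a maximal integral curve starts from each $(t_0,x_0)\in\mathcal{D}$, and every such curve is defined on $[t_0,\infty)$. Moreover, it satisfies
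\begin{align}\label{eq:margin}
\forall\,T\in(t_0,\infty)~\exists\,\delta>0~\forall\,t\in[t_0,T]:\quad d_g(x(t),\xr(t))\leq\psi(t)-\delta.
\end{align}
If Assumption~\ref{ass:uniform} holds as well, then $\delta$ can be chosen independently of $T$.
\end{theorem}
\begin{proof}
Let $x:[t_0,\omega)\to M$ be a maximal integral curve, and let $T\in(t_0,\infty)$. Since $K_T$ and the unit sphere bundle over it are compact, there are $m,\gamma,C>0$ for which~\eqref{eq:bounds} holds at all $(t,x)\in\mathcal{D}$ with $t\leq T$. Under Assumption~\ref{ass:uniform}, we also admit $T=\infty$.

The continuous function $\sigma N$ is unbounded above, so $\limsup_{z\to\infty}\sigma N(z)=\infty$. Hence there is $\delta$ with
\begin{align}\label{eq:delta}
0<\delta<\min\set{m,\psi(t_0)-e(t_0)},\qquad \gamma\,(m-\delta)\,\sigma N(1/\delta)>C.
\end{align}
The continuous function $w:=e-\psi+\delta$ is negative at $t_0$. Suppose that $w(t_1)>0$ for some $t_1\in(t_0,\omega)$ with $t_1\leq T$, and let $t$ be the last zero of $w$ before $t_1$. Then $D^+w(t)\geq0$. At this instant, however, $k=1/\delta$ and $\norm{v}=\psi(t)-\delta\geq m-\delta>0$. Since $\sigma N(1/\delta)>0$, the inequalities~\eqref{eq:dini}, \eqref{eq:bounds} and~\eqref{eq:delta} give
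\begin{align*}
D^+w(t)&\leq\norm{f(x(t))}+\norm{\dxr(t)}-\dot\psi(t)-\sigma N(1/\delta)\,\frac{\sigma g(v,Av)}{\norm{v}}\\
&\leq C-\sigma N(1/\delta)\,\gamma\,(m-\delta)<0,
\end{align*}
a contradiction. Thus $e(t)\leq\psi(t)-\delta$ for all $t\in[t_0,\omega)$ with $t\leq T$.

If $\omega$ were finite, the choice $T=\omega$ would confine the graph of $x$ to
\begin{align*}
\set{(t,q)\in K_\omega\,\big\vert\,d_g(q,\xr(t))\leq\psi(t)-\delta},
\end{align*}
a compact subset of $\mathcal{D}$. So $\omega=\infty$. Finite $T$ now gives~\eqref{eq:margin}, and $T=\infty$ gives the last assertion.
\end{proof}

\begin{remark}
If $N$ is surjective, then $\sigma N$ is unbounded above for either sign, and we obtain~\cite[Theorem~5.5]{KB26}, including its time-invariant bound. The choice $N(k)=k$, $\sigma=1$, $A=\mathrm{id}$ gives~\cite[Theorem~5.1]{KB26}. The same $N$ with positive definite $A=B$ gives~\cite[Proposition~5.2]{KB26}, except that its time-invariant bound requires $B$ to be uniformly definite on the funnel. That hypothesis is not stated there, but it cannot be omitted, by Example~\ref{ex:uniform}.
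\end{remark}

\begin{remark}
Uniqueness of integral curves was not used. It holds if $f$, $A$ and $N$ are locally Lipschitz. Indeed, the continuous inverse in the proof of Lemma~\ref{lem:tube} is $\mathcal{C}^1$ on $\mathcal{D}$ by the inverse function theorem, so the right-hand side of~\eqref{eq:closed_loop} is then locally Lipschitz.
\end{remark}

\section{Example: Constant drift on the line}

The margin provided by~\eqref{eq:delta} cannot be improved in general. Take $M=\mathbb{R}$, $\xr\equiv0$, $\psi\equiv m$, $A=1$ and $f\equiv C>0$, so that~\eqref{eq:bounds} holds with $\sigma=\gamma=1$. For $N(k)=k$, the second condition in~\eqref{eq:delta} is $\delta<m/(1+C)$, and the proof yields
\begin{align*}
\inf_{t\geq t_0}\big(\psi(t)-e(t)\big)\geq\min\set{\psi(t_0)-e(t_0),\frac{m}{1+C}}.
\end{align*}
The closed loop is $\dot x=C-x/(m-\abs{x})$. Its right-hand side is strictly decreasing, so every integral curve tends to the equilibrium $Cm/(1+C)$, and equality holds. The right-hand side is not twice differentiable at $0$, so curves crossing $0$ are not of class $\mathcal{C}^3$. This is why we do not require integral curves to be smooth, even for smooth data.

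The same system shows that the hypothesis on $N$ is needed. If $N\leq b$ for some $b\geq0$, choose $C>bm$. Then $\dot x=C-N(k)x\geq C-bm>0$ on $[0,m)$, and a curve starting at $0$ reaches the funnel boundary in finite time.

\section{Conclusion and outlook}

For funnels within the injectivity radius and an input gain that is sign-definite on the closed funnel, the theorem of Kirchhoff and Berger follows from the triangle inequality and one large value of $\sigma N$.

The proof of Lemma~\ref{lem:triangle} uses nothing about the geodesic but~\eqref{eq:geodesic}. It therefore applies to any minimising geodesic, also at points where the distance is not differentiable. The injectivity radius enters only to make the feedback single-valued and continuous and the closed funnel compact. On a complete manifold, an extension to wider funnels thus depends on a suitable existence theory for the discontinuous closed loop, which we have not addressed.

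\end{document}
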